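\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{defi}{Definition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}

\begin{document}
\title{The Capacity Region of the Gaussian Broadcast Channel with Noisy Feedback and Degraded Message Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity region is determined for the two-receiver scalar memoryless Gaussian broadcast channel with passive Gaussian feedback, when both receivers want a common message and one of them also wants a private message. The feedback may come from either receiver or from both, and the forward and feedback noises may be arbitrarily correlated. For feedback from one receiver the region has a closed form. The coding scheme retransmits the observed noise through a linear recursion, inserts the private message by dirty-paper coding, and conveys the common message through the order in which the symbols are sent. The converse is a single-letter bound that charges for the feedback noise re-injected into the channel, together with a proof that Gaussian variables optimize it. Whenever the feedback helps but does not reveal the stronger receiver's noise exactly, the region is strictly smaller than the Ozarow--Leung and cut-set bounds allow.
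\end{abstract}

\section{Introduction}
In the two-receiver Gaussian broadcast channel (BC), an input $X$ is received as $Y=X+N_1$ and $Z=X+N_2$. After each channel use the transmitter observes a feedback signal $S$, for example $S=Y+N_f$ with $N_f$ Gaussian. The feedback is passive: the receivers do not code for the return link.

Feedback is useless if the channel is physically degraded \cite{ElG81}. For other Gaussian BCs, noiseless feedback can enlarge the capacity region \cite{OL,Bhaskaran}. Its high-power sum capacity was found in \cite{GLSW}, and the best rates of linear codes for independent noises in \cite{BSW}. Many of these codes descend from the Schalkwijk--Kailath scheme \cite{SK}, which fails when the feedback is noisy \cite{KLW}.

Venkataramanan and Pradhan \cite{VP} and Shayevitz and Wigger \cite{SW} gave achievable regions for generalized feedback. It was shown in \cite{VP} that even noisy feedback from a single receiver can enlarge the Gaussian capacity region. Further schemes appear in \cite{ACL,WW}. For independent noises and private messages, Pillai and Prabhakaran \cite{PP} and Ravi, Pillai, Prabhakaran and Wigger \cite{RPPW} settled \emph{when} noisy feedback helps. This leaves the question of \emph{how much} it helps. We know of no Gaussian BC with passive noisy feedback for which the feedback is useful and the whole capacity region has been found.

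We answer this question for degraded message sets \cite{KM}: receiver $2$ decodes a common message, and receiver $1$ decodes both that message and a private one. The answer holds at every power and for every Gaussian feedback signal.

The source of the gain can be seen in two channel uses. Let receiver $2$ be the noisier one. Send a symbol $X_1$ of variance $p$, and then send $X_2=\tau X_1+G+V$, also of variance $p$. Here $V$ is fresh, and $G$ is a linear function of the noise seen through the feedback link at the first use. The correlation coefficients between the two outputs are
\[
\frac{\tau p+\Cov(G,N_1)}{p+\Var N_1}\ \text{ at receiver } 1,\qquad
\frac{\tau p+\Cov(G,N_2)}{p+\Var N_2}\ \text{ at receiver } 2 .
\]
Without feedback $G=0$, and receiver $2$ sees the weaker correlation. With feedback we can make the two coefficients \emph{equal}. Now send many such pairs, and let the common message decide which first symbol is paired with which second symbol. Each receiver looks for the pairing under which its outputs are correlated, and the noisier receiver does this just as well as the other. The price is the feedback noise contained in $G$, which disturbs the private message. It turns out that this trade is optimal.

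The paper makes three contributions.
\begin{itemize}
\item We find the capacity region with degraded message sets (Theorem \ref{thm:main}). It is described by one convex function that does not depend on the power.
\item We give a coding scheme in which the common message selects an interleaver. If feedback helps at all, the gain of this scheme is of first order in the power as the power tends to zero.
\item We prove an outer bound that accounts for re-injected feedback noise. It improves strictly on the Ozarow--Leung and cut-set bounds whenever feedback helps and does not determine $N_1$.
\end{itemize}
We do not determine the capacity region when both receivers have private messages.

Several ingredients are borrowed. Linear retransmission of noise goes back to \cite{SK,CP} and is used with noisy feedback in \cite{RPPW}. Keeping the joint law fixed from block to block follows \cite{VP}. We also use dirty-paper coding \cite{Costa}, and the idea of signalling by a permutation is due to Slepian \cite{Slepian}. The converse uses the telescoping identity familiar from the problem without feedback \cite{KM,EK}. The proof of Gaussian optimality combines the rotation method of \cite{Lieb,GN} with a perturbation towards the Gaussian optimizer, in the spirit of \cite{LV}.

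\emph{Notation}: Information is measured in nats, and $\C(s)=\frac12\ln(1+s)$. Bold letters are vectors of length $n$. We write $Y^{i}=(Y_1,\ldots,Y_i)$ and $Y_i^n=(Y_i,\ldots,Y_n)$. All Gaussian variables have zero mean.

Section \ref{sec:problem} states the problem and the theorem. Section \ref{sec:scheme} outlines the scheme, and Section \ref{sec:examples} evaluates the region. The proof is in Section \ref{sec:proof}, and Section \ref{sec:conc} concludes.

\section{Problem Statement and Main Result}\label{sec:problem}
The channel is
\[
Y_i=X_i+N_{1i},\qquad Z_i=X_i+N_{2i},\qquad S_i=gX_i+F_i ,
\]
where $g$ is a fixed vector and $F_i$ is a random vector of the same finite dimension. The triples $(N_{1i},N_{2i},F_i)$ are i.i.d.\ copies of a jointly Gaussian $(N_1,N_2,F)$, independent of the messages, with $\Var N_j=\sigma_j^2>0$. Since the encoder knows $X_i$, observing $S_i$ is the same as observing $F_i$.

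\begin{defi}
An $(n,M_0,M_1)$ code has independent messages $W_0,W_1$, uniform on sets of sizes $M_0,M_1$. It consists of
\begin{itemize}
\item encoding maps $X_i=f_i(W_0,W_1,S^{i-1})$ with $\E\sum_{i=1}^nX_i^2\le nP$;
\item a decoder of $(W_0,W_1)$ from $Y^n$, and a decoder of $W_0$ from $Z^n$.
\end{itemize}
A nonnegative pair $(R_0,R_1)$ is achievable if there are codes with $\liminf\frac1n\ln M_j\ge R_j$ and vanishing average error probability. The capacity region is the closure of the set of achievable pairs.
\end{defi}

If $\sigma_1^2\ge\sigma_2^2$, the capacity region is $R_0+R_1\le\C(P/\sigma_1^2)$, with or without feedback. From now on $\sigma_1^2<\sigma_2^2$, and
\[
\Delta=\frac1{\sigma_1^2}-\frac1{\sigma_2^2},\qquad C_1=\C(P/\sigma_1^2).
\]

\begin{defi}\label{def:loss}
A real linear function $G$ of $F$ is \emph{admissible} if
\[
\Cov(G,N_2)-\Cov(G,N_1)=\sigma_2^2-\sigma_1^2 .
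\]
For such $G$ let $c=\sigma_1^2-\Cov(G,N_1)=\sigma_2^2-\Cov(G,N_2)$ and
\[
\ell_G(u)=\frac{u\,\Var(G|N_1)}{\sigma_1^2\sigma_2^2-uc^2},\qquad 0\le u\le1,
\]
with $\ell_G(u)=\infty$ if the denominator is not positive. Put $\ell(0)=0$ and $\ell(u)=\inf_G\ell_G(u)$ for $u>0$. For $x\in[0,1]$ define
\[
\Lambda(x)=\inf\big\{\theta\,\ell(u)+(1-\theta)\Delta\ :\ \theta,u\in[0,1],\ \theta u+1-\theta=x\big\},
\]
with the conventions $\inf\emptyset=\infty$ and $0\cdot\infty=0$.
\end{defi}

\begin{thm}\label{thm:main}
Let $0<\sigma_1^2<\sigma_2^2$ and $P>0$. The capacity region with degraded message sets is the closure $\mc R$ of the set of nonnegative pairs satisfying
\begin{align*}
R_0&\le \C\Big(\frac{xP}{\sigma_2^2}\Big),\\
R_0+R_1&\le \C\Big(\frac{P}{\sigma_1^2}-P\Lambda(x)\Big)
\end{align*}
for some $x\in[0,1]$.
\end{thm}
The proof is given in Section \ref{sec:proof}.

\emph{Remarks}:
\begin{enumerate}
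\item Taking $u=0$ gives $0\le\Lambda(x)\le\Delta x$. Without feedback $\Lambda(x)=\Delta x$, and $\mc R$ is the superposition coding region.
\item The region $\mc R$ is convex. With $G'=uG$ and $c'=u\sigma_1^2-\Cov(G',N_1)$, we have $\ell_G(u)=\Var(G'|N_1)/(u\sigma_1^2\sigma_2^2-c'^2)$. This is a nonnegative quadratic form divided by a positive concave function, so it is convex in $(u,G')$. Admissibility is a linear constraint on $(u,G')$, and $\ell_G(su)\le s\ell_G(u)$ for $0\le s\le1$. Hence $\ell$ is convex, and $\Lambda$ is convex and nondecreasing. Substituting $x=\sigma_2^2(e^{2R_0}-1)/P$ makes the bound on $R_0+R_1$ a concave function of $R_0$.
\item Replacing $R_0$ by $R_0+R_2$ gives an achievable region when receiver $2$ also has a private message of rate $R_2$.
\end{enumerate}

\section{Coding scheme}\label{sec:scheme}
This section is an informal outline. Transmission takes place over $L$ blocks of length $n$. The encoder runs $n$ parallel copies of the recursion
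\begin{equation}\label{eq:rec}
X_{l+1}=\tau X_l+G_l+V_{l+1},
\end{equation}
advancing each copy by one step per block. Here $G_l$ is a linear function of the feedback noise of block $l$. The recursion uses power $p\le P$.

\emph{Private message}: The term $\tau X_l+G_l$ is known for all $n$ copies before block $l+1$ starts. The private message is placed in $V_{l+1}$ by dirty-paper coding against this term. Since $X_{l+1}$ affects all later inputs, receiver $1$ estimates it from all of its later outputs.

\emph{Common message}: The common message selects, for each block, the order in which the $n$ copies use the channel. It also selects a Gaussian codeword that takes up the remaining power. A receiver that tries the right message sees $n$ correlated trajectories. With a wrong message, the blocks look independent.

\emph{Analysis}: Everything is governed by one test variable $T=\tau X+G+Q$, where $Q$ is independent noise. It represents receiver $1$'s estimate of the next input. We choose $T$ so that the power, the prediction error at receiver $2$ and the estimation error at receiver $1$ are all at fixed points of \eqref{eq:rec}. In the converse, the role of $T$ is played by the future outputs of receiver $1$.

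\section{Special Cases and Examples}\label{sec:examples}
For admissible $G$, put
\[
\omega=\frac{\Var(G|N_1)}{\sigma_2^2-\sigma_1^2},\qquad \kappa=\frac{c^2}{\sigma_1^2\sigma_2^2},\qquad\text{so that}\qquad \ell_G(u)=\frac{\Delta\,\omega u}{1-\kappa u}\quad(\kappa u<1).
\]

\subsection{When Feedback Helps}
\begin{corr}
Feedback enlarges the capacity region with degraded message sets if and only if some admissible $G$ has $\omega<1$. In that case $\Lambda(x)<\Delta x$ for all $0<x<1$.
\end{corr}
\begin{IEEEproof}
If every admissible $G$ has $\omega\ge1$, then $\ell(u)\ge\Delta u$ and $\Lambda(x)=\Delta x$. Otherwise $\ell(u)<\Delta u$ for small $u>0$, and the convexity of $\Lambda$ gives the claim.
\end{IEEEproof}

Suppose that $S=(Y+N_{f1},Z+N_{f2})$ and all four noises are independent. Minimizing $\omega$ turns the condition into
\[
\frac{\sigma_2^2}{\sigma_1^2}<\Big(1+\frac{\sigma_1^2}{\sigma_{f1}^2}\Big)\Big(1+\frac{\sigma_2^2}{\sigma_{f2}^2}\Big),
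\]
which is the threshold found for private messages in \cite{RPPW}.

Since $\Lambda$ does not depend on $P$, the gain in sum rate at fixed $x$ is $\frac P2(\Delta x-\Lambda(x))+o(P)$ as $P\to0$. Thus feedback that helps at any power also increases the rates per unit energy in the low-power limit.

\subsection{Noisy Feedback from One Receiver}
If $S$ is a scalar, there is at most one admissible $G$.

\begin{corr}
Let $S$ be a scalar whose admissible $G$ has $0<\omega<1$, and let
\[
x^*=\frac{1-\omega}{\kappa+\sqrt{\kappa\omega(\kappa+\omega-1)}} .
\]
Then $\Lambda(x)=\Delta\omega x/(1-\kappa x)$ on $[0,x^*]$. On $[x^*,1]$, $\Lambda$ is affine with $\Lambda(1)=\Delta$.
\end{corr}
\begin{IEEEproof}
Direct computation gives $\kappa+\omega-1=\Var(G|N_2)/(\sigma_2^2-\sigma_1^2)\ge0$. Hence $x^*\le1$ and $\kappa x^*<1$. The tangent to the convex function $\ell$ at $u$ passes through $(1,\Delta)$ when $\omega(1-\kappa u^2)=(1-\kappa u)^2$, and $x^*$ is the smaller root.
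\end{IEEEproof}

For independent $N_1,N_2,N_f$ with $\Var N_f=\sigma_f^2$, the parameters are
\begin{align*}
S=Y+N_f:&\qquad \kappa=\sigma_2^2/\sigma_1^2,\qquad \omega=(\sigma_2^2-\sigma_1^2)\,\sigma_f^2/\sigma_1^4,\\
S=Z+N_f:&\qquad \kappa=\sigma_1^2/\sigma_2^2,\qquad \omega=(\sigma_2^2-\sigma_1^2)(\sigma_2^2+\sigma_f^2)/\sigma_2^4 .
\end{align*}
The first line is the feedback link considered in \cite{VP}.

\subsection{Comparison with the Ozarow--Leung Bound}
The method of \cite{OL} reveals $Z$ to receiver $1$. Together with the cut-set bound, it leads to constraints of the form
\begin{equation}\label{eq:OL}
R_0\le\C\Big(\frac{P-D}{D+\sigma_2^2}\Big),\qquad R_1\le\C\Big(\frac{D}{\sigma_*^2}\Big),\qquad R_0+R_1\le C_1,
\end{equation}
for some $D\in[0,P]$. Here $\sigma_*^2$ is the noise variance of the combined receiver. As in \cite{Sato}, it may be optimized over all noise laws that preserve those of $(N_1,F)$ and $(N_2,F)$.

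\begin{corr}
If feedback enlarges the capacity region and $\Var(N_1|F)>0$, then no outer bound of the form \eqref{eq:OL} is tight.
\end{corr}
\begin{IEEEproof}
A valid bound must have $\sigma_*^2<\sigma_1^2$, so it contains pairs with $R_0>0$ and $R_0+R_1=C_1$. But $\Var(N_1|F)>0$ implies $\omega_0=\inf_G\omega\in(0,1)$, and then $\Lambda(x)\ge\Delta\omega_0x$. No such pair lies in $\mc R$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
\subsection{Preliminaries}
A \emph{test variable} is $T=\tau X+G+Q$, where $G$ is a linear function of $F$, the Gaussian variables $X$, $Q$ and $(N_1,N_2,F)$ are independent, and $\Var Q>0$. A subscript $s$ means that $\Var X=s$. Define
\begin{equation}\label{eq:A}
A_j(s)=\det\begin{pmatrix}s+\sigma_j^2&\Cov_s(T,X+N_j)\\ \Cov_s(T,X+N_j)&\Var_sT\end{pmatrix}
=s\Var(G+Q-\tau N_j)+\sigma_j^2\Var(G+Q|N_j).
\end{equation}
Define $J>0$ by $A_1(s)/A_1(0)=1+sJ$. Then $1/J$ is the error variance of the best unbiased linear estimate of $X$ from $(Y,T)$. For $0\le D\le P$ put
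\begin{equation}\label{eq:rates}
\delta=\frac12\ln\frac{\Var(G+Q|N_1)}{\Var Q},\qquad
r_0=\frac12\ln\frac{P+\sigma_2^2}{D+\sigma_2^2},\qquad
r_1=\frac12\ln\frac{(D+\sigma_2^2)A_1(D)}{\sigma_1^2A_2(D)}-\delta .
\end{equation}
Rescaling $T$ leaves $J,\delta,r_0,r_1$ unchanged.

Let $0<D<p\le P$, and write $y_j=p+\sigma_j^2$ and $t=\Var_pT$. Suppose that for some $w$,
\begin{equation}\label{eq:w}
\Cov_p(T,Y)=wy_1,\qquad \Cov_p(T,Z)=wy_2 .
\end{equation}
Then, with $d=p-D$,
\[
A_j(D)=(y_j-d)(t-\tau^2d)-(wy_j-\tau d)^2=y_j\Big[t+d(2w\tau-\tau^2)-w^2y_j-\frac{dt}{y_j}\Big].
\]
Since $y_1\ne y_2$, it follows that under \eqref{eq:w},
\begin{equation}\label{eq:equiv}
\frac{A_1(D)}{A_2(D)}=\frac{y_1}{y_2}\quad\Longleftrightarrow\quad w^2y_1y_2=(p-D)\,t .
\end{equation}
We call $T$ \emph{balanced} if \eqref{eq:w} and the two equations in \eqref{eq:equiv} hold with $w=1$. Finally, define $u,\theta,x$ by
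\begin{equation}\label{eq:utheta}
1+\frac{up}{\sigma_2^2}=\frac{y_2}{D+\sigma_2^2},\qquad \theta=\frac{p(P+\sigma_2^2)}{Py_2},\qquad x=\theta u+1-\theta .
\end{equation}
The map $(D,p)\mapsto(u,\theta)$ is a bijection onto $(0,1)\times(0,1]$.

\begin{lem}\label{lem:bal}
Let $0<D<p\le P$.
\begin{enumerate}
\item[(a)] If $T$ is balanced, then $G$ is admissible and
\[
r_0=\C(xP/\sigma_2^2),\qquad r_0+r_1=\C\big(P/\sigma_1^2-P[\theta\ell_G(u)+(1-\theta)\Delta]\big).
\]
\item[(b)] Every admissible $G$ with $\ell_G(u)<\Delta$ arises from a balanced $T$, and then $r_1>0$.
\item[(c)] If a balanced $T$ is rescaled so that $\Var Q=e^{2r_1}/J$, then
\begin{equation}\label{eq:fixed}
\Var_pT=p+\frac1J,\qquad \Var_D(T|Z)=D+\frac1J,\qquad \Var_p(Y|T)=(D+\sigma_2^2)\frac{y_1}{y_2}.
\end{equation}
\end{enumerate}
\end{lem}
\begin{IEEEproof} See Appendix \ref{app:bal}. \end{IEEEproof}

We also need Costa's theorem in a form where the input is exactly Gaussian.

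\begin{lem}\label{lem:dpc}
Consider the channel $\hat{\mb X}=\mb A+\mb V+\hat{\mb N}$ with input $\mb V$, an i.i.d.\ Gaussian state $\mb A$ known to the encoder, and independent i.i.d.\ $\mc N(0,1/J)$ noise. For $\nu>0$ and $R<\C(\nu J)$, there are random codes of rate $R$ with vanishing error probability and the following property. Averaged over the code and the message, $\mb V$ is i.i.d.\ $\mc N(0,\nu)$ and independent of $\mb A$.
\end{lem}
\begin{IEEEproof}
Let $B=V+\alpha A$ with $\alpha=\nu J/(1+\nu J)$, so that $I(B;\hat X)-I(B;A)=\C(\nu J)$ \cite{Costa}. Choose $R'$ with $I(B;A)<R'<I(B;\hat X)-R$. Draw $e^{nR}$ bins of $e^{nR'}$ i.i.d.\ $B$-codewords. The encoder picks a codeword $\mb B$ from the bin of the message with probability proportional to the likelihood of $\mb A$ given $\mb B$ \cite{SCP}, and forms $\mb V'=\mb B-\alpha\mb A$.

The soft-covering lemma \cite{Cuff} says that a random codebook of rate above $I(B;A)$, sent through the channel from $B$ to $A$, produces an output law whose expected total variation distance from the i.i.d.\ law vanishes. Hence the joint law of the codebook, the message, the index and $\mb A$ is within $o(1)$ of the law in which the index is uniform and $\mb A$ is generated from $\mb B$. Under the latter law, $(\mb A,\mb V')$ has the required distribution, and $\mb B$ can be decoded because $R+R'<I(B;\hat X)$.

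The two laws have the same $\mb A$-marginal. By a maximal coupling given $\mb A$, the encoder can therefore replace $\mb V'$ by a vector $\mb V$ that has exactly the required law and equals $\mb V'$ with probability $1-o(1)$.
\end{IEEEproof}

Common rate can always be reassigned to the private message. Thus it suffices to achieve the corner point for each choice of $(\theta,u,G)$ in Definition \ref{def:loss}. If $u=0$, $\theta=0$ or $\ell_G(u)\ge\Delta$, the corresponding rates are achievable without feedback. The case $u=1$ follows by a limit, since $\ell_G$ is nondecreasing.

In the remaining case, take the balanced $T$ of Lemma \ref{lem:bal}(b) and rescale it as in (c). We keep the names $\tau,G,Q$ for the rescaled quantities and put
\[
\nu=\Var Q-1/J>0,\qquad\text{so that}\qquad \C(\nu J)=r_1 .
\]
We now show that $(r_0,r_1)$ is achievable.

\subsection{Random Codebook Generation}
Fix $L$ and let $L_0=\lceil J\sigma_1^2\rceil$. There are $L+L_0$ blocks of length $n$. Put $p_1=D$ and $p_{l+1}=\Var_{p_l}T-1/J$. By \eqref{eq:fixed} and induction, $p_l\le p\le P$. Generate the following independently.
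\begin{itemize}
\item For each common message $w_0$ and each $l\le L$, a uniform permutation $\pi_l(w_0)$ of $\{1,\ldots,n\}$ and a vector $\mb K_l(w_0)$ with i.i.d.\ $\mc N(0,P-p_l)$ entries.
\item For each $l=2,\ldots,L$, a code from Lemma \ref{lem:dpc} of rate $r_1-\epsilon$, for a state of variance $p_l-\nu$.
\end{itemize}
The private message is split into $L-1$ independent parts, one for each of these codes.

\subsection{Encoding Operation}
The encoder draws $\mb X_1$ i.i.d.\ $\mc N(0,D)$. In block $l\le L$ it performs three steps.
\begin{itemize}
\item Step 1: It sends entry $j$ of $\mb X_l+\mb K_l(W_0)$ at position $\pi_l(W_0)(j)$ of the block.
\item Step 2: It reads the feedback noise in the same order and applies $G$ to each entry, obtaining $\mb G_l$.
\item Step 3: It forms $\mb V_{l+1}$ using code $l+1$ with the state $\tau\mb X_l+\mb G_l$, and sets $\mb X_{l+1}=\tau\mb X_l+\mb G_l+\mb V_{l+1}$. For $l=L$ it simply draws $\mb V_{L+1}$ i.i.d.\ $\mc N(0,\nu)$.
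\end{itemize}
In each of the last $L_0$ blocks it sends $\mb X_{L+1}$.

\subsection{Decoding Operation}
Fix a finite quantizer $[\cdot]$. For a candidate $w_0$, receiver $1$ undoes the permutations $\pi_l(w_0)$ and forms the $n$ columns $([K_{lj}(w_0)],[Y_{lj}])_{l\le L}$, $j=1,\ldots,n$. It declares the unique $w_0$ whose columns are $\epsilon$-typical for the law that a column has under the true message. Receiver $2$ does the same with $Z$.

Receiver $1$ then subtracts $\mb K_l$ and obtains $\tilde{\mb Y}_l=\mb X_l+\mb N_{1l}$. By averaging the last $L_0$ blocks, and adding noise if necessary, it obtains $\hat{\mb X}_{L+1}=\mb X_{L+1}+\hat{\mb N}_{L+1}$ with noise variance $1/J$. For $l=L,\ldots,2$ it computes $\hat{\mb X}_l$ from $(\tilde{\mb Y}_l,\hat{\mb X}_{l+1})$ entry by entry, using the best unbiased linear estimate of $X$ from $(Y,T)$. It decodes part $l$ of the private message from $\hat{\mb X}_l$.

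\subsection{Error Analysis}
Each dirty-paper code uses a fresh codebook and a fresh message. By Lemma \ref{lem:dpc}, each $\mb V_l$ is therefore i.i.d.\ $\mc N(0,\nu)$ and independent of everything that precedes it, including the earlier codebooks and messages. The permutations do not change the law of the i.i.d.\ noise. So the $n$ copies of \eqref{eq:rec} are exactly i.i.d.\ Gaussian processes with $\Var X_l=p_l$, and every channel input has variance at most $P$.

\emph{Private message}: Suppose that the common message has been decoded correctly. We claim that $\hat{\mb X}_l=\mb X_l+\hat{\mb N}_l$, where $\hat{\mb N}_l$ is i.i.d.\ $\mc N(0,1/J)$ and is a linear function of the noises from block $l$ onwards and of $\mb V_{l+1},\ldots,\mb V_{L+1}$. This holds at $L+1$. If it holds at $l+1$, then
\[
\hat X_{l+1}=\tau X_l+G_l+(V_{l+1}+\hat N_{l+1}),
\]
and the term in parentheses is independent of $X_l$ and of the noises of block $l$, with variance $\nu+1/J=\Var Q$. Thus $(X_l,\tilde Y_l,\hat X_{l+1})$ is distributed as $(X,Y,T)$ with $\Var X=p_l$, which proves the claim at $l$. In particular, $\hat{\mb N}_l$ is independent of the state, codebook, message and input of code $l$. Lemma \ref{lem:dpc} shows that all $L-1$ parts are decoded reliably.

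\emph{Common message}: The true message passes the test with probability $1-o(1)$. For a wrong message, the permutations and codewords are independent of the outputs. After a uniform permutation, a typical quantized output block takes any given value with probability at most $e^{-n(H([Y_l])-\epsilon')}$. Here $\epsilon'$ denotes a quantity that vanishes with $\epsilon$. Counting typical arrays, a wrong message passes at receiver $1$ with probability at most
\[
\exp\Big\{-n\Big(\sum_{l\le L}H([Y_l])+\sum_{l\le L}H([K_l])-H([K]^L,[Y]^L)-\epsilon'\Big)\Big\}.
\]
Apart from $\epsilon'$, the exponent is the divergence between a joint law and the product of its marginals. As the quantizer is refined, it tends to $\sum_lh(Y_l)-h(Y^L|K^L)$. So the limiting exponents at the two receivers are
\[
\mc E_1=\frac L2\ln2\pi e(P+\sigma_1^2)-h(\tilde Y^L),\qquad
\mc E_2=\frac L2\ln2\pi e(P+\sigma_2^2)-h(\tilde Z^L),
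\]
where $\tilde Z_l=X_l+N_{2l}$.

If $\Var(X_l|\tilde Z^{l-1})=D$, then \eqref{eq:fixed} gives $\Var(X_{l+1}|\tilde Z^l)=\Var_D(T|Z)-1/J=D$. Since $p_1=D$, this holds for all $l$. Hence $\mc E_2=Lr_0$.

At receiver $1$, apply the chain rule backwards. Since $\hat X_{l+1}$ is a function of $(\tilde Y_{l+1}^L,\hat X_{L+1})$ and $\Var_s(Y|T)$ is nondecreasing in $s$,
\[
h(\tilde Y^L)\le I(\tilde Y^L;\hat X_{L+1})+\sum_{l\le L}h(\tilde Y_l|\hat X_{l+1})
\le\C(PJ)+\frac L2\ln\Big(2\pi e(D+\sigma_2^2)\frac{y_1}{y_2}\Big).
\]
As $p\le P$, we have $y_1/y_2\le(P+\sigma_1^2)/(P+\sigma_2^2)$. Hence $\mc E_1\ge Lr_0-\C(PJ)$.

The random code thus approaches the rates
\[
R_0=\frac{Lr_0-\C(PJ)}{L+L_0},\qquad R_1=\frac{(L-1)r_1}{L+L_0}
\]
with vanishing error probability. By Markov's inequality, some realization of all the randomness in the code has vanishing error probability and power at most $P+o(1)$. Appending $o(n)$ idle channel uses restores the power constraint. Letting $L\to\infty$ proves achievability.

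\subsection{Converse}
After a linear change of variables, $F$ has identity covariance. Write $N_j=b_j^{\mathsf T}F+E_j$, where $(E_1,E_2)$ is independent of $F$. We assume here that $\Var E_1>0$ and $\Var E_2>0$. Appendix \ref{app:deg} removes this assumption.

\begin{defi}
A \emph{system} is a tuple $\Sigma=(U,T,X,F,N_1,N_2)$ in which $(F,N_1,N_2)$ has the channel law and is independent of $(U,X)$, the pair $(E_1,E_2)$ is independent of $(U,T,X,F)$, and $\Var X\le P$. With $Y=X+N_1$ and $Z=X+N_2$, put
\begin{align*}
r_0&=\tfrac12\ln2\pi e(P+\sigma_2^2)-h(Z|U), &\delta&=I(U,T,X;F|N_1),\\
\Gamma&=h(Y|U,T)-h(Z|U,T)-\tfrac12\ln\frac{P+\sigma_1^2}{P+\sigma_2^2}, & r_1&=C_1-\delta-r_0+\Gamma .
\end{align*}
We require $\delta<\infty$. The system is \emph{Gaussian} if all its variables are jointly Gaussian.
\end{defi}
For constant $U$ and a test variable $T$ with $\Var X=D$, these definitions agree with \eqref{eq:rates}.

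\begin{lem}[Single-letter bound]\label{lem:single}
For a code of length $n$, let $nI_0=I(W_0;Z^n)$, $nI_1=I(W_1;Y^n|W_0)$ and $nI_2=I(W_0,W_1;Y^n)$. There is a system with
\[
I_0\le r_0,\qquad I_1\le r_1,\qquad I_2\le C_1-\delta .
\]
\end{lem}
\begin{IEEEproof}
Let $U_i=(W_0,Z^{i-1})$, $T_i=Y_{i+1}^n$ and $\Theta_i=(W_0,W_1,F^{i-1})$. The inputs $X^i$ are functions of $\Theta_i$, so the independence conditions of a system hold at each time $i$. Choose $i$ uniformly and include it in $U$. We have $h(Z^n|W_0)=\sum_ih(Z_i|U_i)$. Telescoping $h(Z^{i-1},Y_i^n|W_0)$ gives
\begin{equation}\label{eq:tele}
h(Y^n|W_0)-h(Z^n|W_0)=\sum_i\big[h(Y_i|U_i,T_i)-h(Z_i|U_i,T_i)\big].
\end{equation}
Since $E_{1i}$ is independent of $(\Theta_{i+1},T_i)$,
\[
h(Y_i^n|\Theta_i)=h(N_1)+I(T_i;F_i|\Theta_i,N_{1i})+h(Y_{i+1}^n|\Theta_{i+1}).
\]
Next, $(U_i,X_i)$ is a function of $(\Theta_i,E_2^{i-1})$. The vector $E_2^{i-1}$ is independent of $(\Theta_i,T_i,F_i,N_{1i})$, and $\Theta_i$ is independent of $(F_i,N_{1i})$. Therefore
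\[
I(U_i,T_i,X_i;F_i|N_{1i})\le I(\Theta_i,T_i;F_i|N_{1i})=I(T_i;F_i|\Theta_i,N_{1i}).
\]
Summing over $i$ yields
\begin{equation}\label{eq:noise}
h(Y^n|W_0,W_1)\ge n\,h(N_1)+n\delta ,
\end{equation}
and in particular $\delta<\infty$. The bound on $I_1$ follows from \eqref{eq:tele} and \eqref{eq:noise}. The other two follow on bounding $h(Z^n)$ and $h(Y^n)$ by Gaussian entropies.
\end{IEEEproof}

Fix $\mu>1$, and for $\lambda\in[0,1]$ define
\[
\Psi_\lambda(\Sigma)=C_1+(\mu-1)r_0-\delta+\lambda\Gamma .
\]

\begin{lem}[Gaussian optimality]\label{lem:gauss}
For every $\lambda\in[0,1]$, $\Psi_\lambda$ is maximized over all systems by a Gaussian system with constant $U$. For some $\lambda\in(0,1]$, there is such a maximizer with $\Gamma\le0$ and $\lambda\Gamma=\Gamma$.
\end{lem}
\begin{IEEEproof} See Appendix \ref{app:gauss}. \end{IEEEproof}

Take the $\lambda$ and the maximizer in the second statement, and let $D=\Var X$. The maximum equals $\mu r_0+r_1$. By Lemma \ref{lem:single}, every code satisfies
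\begin{equation}\label{eq:code}
\lambda(\mu I_0+I_1)+(1-\lambda)\big((\mu-1)I_0+I_2\big)\le\mu r_0+r_1 .
\end{equation}
We show that $(r_0,r_1)$ is dominated by a point of $\mc R$.

Replacing $T$ by the scalar $\E[Z|T]$ preserves $h(Z|T)$, does not decrease $h(Y|T)$, and does not increase $\delta$. Since the system is a maximizer and $\lambda>0$, both $\Gamma$ and $\delta$ are unchanged. So we may write $T=\tau X+G+Q$. Let $\varrho=\Var(Y|T)/\Var(Z|T)$, so that $r_1=\frac12\ln((D+\sigma_2^2)\varrho/\sigma_1^2)-\delta$.

If $D=0$, then $r_1=I(T;N_2)-I(T;F)\le0$. If $\varrho\le(D+\sigma_1^2)/(D+\sigma_2^2)$, then $r_1\le\C(D/\sigma_1^2)$. In both cases $(r_0,r_1)$ is dominated by a superposition coding point.

Otherwise, $\Gamma\le0$ implies $\varrho=y_1/y_2$ for some $p$ with $0<D<p\le P$. Moreover $\Var Q>0$. Indeed, if $Q=0$ then $\delta<\infty$ forces $G=0$, and a multiple of $X$ has $\varrho\le(D+\sigma_1^2)/(D+\sigma_2^2)$. Thus $T$ is a test variable and $\varrho=A_1(D)/A_2(D)$.

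Changing $\tau$ affects neither $r_0$ nor $\delta$, so $\varrho$ is stationary in $\tau$. By \eqref{eq:A},
\[
\frac{\partial A_j(D)}{\partial\tau}=2D\big(\tau\sigma_j^2-\Cov(G,N_j)\big)=2D\big(\tau y_j-\Cov_p(T,X+N_j)\big).
\]
Stationarity therefore gives \eqref{eq:w} for some $w$, and \eqref{eq:equiv} shows that $w\ne0$. Hence $T/w$ is balanced. By Lemma \ref{lem:bal}(a), $(r_0,r_1)$ is dominated by a point of $\mc R$.

It follows from \eqref{eq:code} that every code satisfies
\begin{equation}\label{eq:final}
\min\{\mu I_0+I_1,\ (\mu-1)I_0+I_2\}\le\max_{(R_0,R_1)\in\mc R}(\mu R_0+R_1).
\end{equation}
By Fano's inequality, the right side bounds $\mu R_0+R_1$ for every achievable pair. The same is true for $0\le\mu\le1$, because $R_0+R_1\le C_1$ and $(0,C_1)\in\mc R$. The set $\mc R$ is closed, convex, and closed under decreasing the rates. So it contains the capacity region. \hfill$\blacksquare$

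\section{Conclusion}\label{sec:conc}
We have determined the capacity region of the scalar two-receiver Gaussian BC with degraded message sets and passive Gaussian feedback. Noisy feedback lets the encoder make its signal equally predictable at both receivers, and the quantity $\delta$ measures exactly what this costs.

The converse uses the fact that receiver $1$ decodes both messages only in the bound on $R_0+R_1$. With two private messages and noisy feedback, that bound needs a substitute, and we have not found one that is tight. In particular, the sum capacity of the equal-variance example in \cite{VP} is not determined here.

\appendices
\section{Proof of Lemma \ref{lem:bal}}\label{app:bal}
Condition \eqref{eq:w} with $w=1$ says that $G$ is admissible and $\tau=1+c/p$. By \eqref{eq:utheta}, the second equation in \eqref{eq:equiv} says that $t=y_1(1+\sigma_2^2/(up))$. For balanced $T$ we therefore have
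\begin{equation}\label{eq:GQ}
\Var(G+Q|N_1)=t-\frac{(p+c)^2}{p}-\frac{(\sigma_1^2-c)^2}{\sigma_1^2}=\frac{y_1(\sigma_1^2\sigma_2^2-uc^2)}{up\,\sigma_1^2}.
\end{equation}
This is positive, so $\ell_G(u)$ is finite. Subtracting $\Var(G|N_1)$ gives
\begin{equation}\label{eq:Q}
\Var Q=\Var(G+Q|N_1)\Big(1-\frac{p\,\sigma_1^2\ell_G(u)}{y_1}\Big).
\end{equation}
The factor in parentheses is $e^{-2\delta}$. Together with $A_1(D)/A_2(D)=y_1/y_2$, this gives
\begin{equation}\label{eq:r1}
e^{2r_1}=\frac{1+p/\sigma_1^2-p\,\ell_G(u)}{1+up/\sigma_2^2}.
\end{equation}
Let $k=(P+\sigma_2^2)/y_2$. Then $kp=\theta P$ and $k(1+p/\sigma_2^2)=1+P/\sigma_2^2$. Hence
\[
e^{2r_0}=k\Big(1+\frac{up}{\sigma_2^2}\Big)=1+\frac{xP}{\sigma_2^2},\qquad
e^{2(r_0+r_1)}=1+\frac P{\sigma_2^2}+\theta P\big(\Delta-\ell_G(u)\big),
\]
which proves (a).

For (b), set $\tau=1+c/p$ and define $\Var Q$ by the right sides of \eqref{eq:GQ} and \eqref{eq:Q}. It is positive because $\ell_G(u)<\Delta<1/\sigma_1^2$, and it gives $t$ the required value. By \eqref{eq:r1}, $\ell_G(u)<\Delta$ also implies $r_1>0$.

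For (c), let $v=\Var_p(Y|T)$. For balanced $T$,
\[
v=y_1-y_1^2/t=(D+\sigma_2^2)\,y_1/y_2 ,
\]
and $v$ is unchanged by rescaling. At any scale we have
\[
\Var_pT=\frac{A_1(p)}v,\qquad \Var_D(T|Z)=\frac{A_2(D)}{D+\sigma_2^2}=\frac{A_1(D)}v,\qquad e^{2r_1}=\frac{v\Var Q}{A_1(0)} .
\]
The chosen scale makes $A_1(0)/v=1/J$, so $A_1(s)/v=s+1/J$. This proves \eqref{eq:fixed}.

\section{Proof of Lemma \ref{lem:gauss}}\label{app:gauss}
We mix one arbitrary system with many copies of the best Gaussian system. The mixed systems are so close to Gaussian that their total advantage vanishes. Let $e_0=\min(\Var E_1,\Var E_2)>0$. This assumption makes all conditional entropies of outputs below finite.

\subsection{Comparison with a Gaussian System}
For a system, let $\xi=(X,F)$, $D=\E\Var(X|U)$ and $\mathsf K=\E\Cov(\xi|U,T)$. Then
\begin{equation}\label{eq:compact}
0\le D\le P,\qquad 0\preceq\mathsf K\preceq\operatorname{diag}(D,\mathsf I).
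\end{equation}
For a Gaussian system, $r_0,\Gamma,\delta$ depend only on $(D,\mathsf K)$. Every pair in \eqref{eq:compact} is realized by jointly Gaussian variables with constant $U$, possibly with $\delta=\infty$. On this compact set, $r_0$ and $\Gamma$ are continuous. Also
\[
-\delta=h(F|U,T,X,N_1)-h(F|N_1)
\]
is upper semicontinuous. This is because the first entropy is the infimum, over linear predictors, of the Gaussian entropy of the prediction error. Hence $\Psi_\lambda$ attains a maximum $\Psi^*$ over Gaussian systems, at a system $\Sigma^*$ with constant $U$.

Define
\[
\varepsilon(Z|V)=\tfrac12\ln\big(2\pi e\,\E\Var(Z|V)\big)-h(Z|V).
\]
Compare any system with the Gaussian one that has the same $(D,\mathsf K)$. By the maximum entropy property, the Gaussian values of $h(Y|U,T)$ and $h(F|U,T,X,N_1)$ are at least as large. Therefore
\begin{equation}\label{eq:compare}
\Psi_\lambda(\Sigma)\le\Psi^*+(\mu-1)\,\varepsilon(Z|U)+\lambda\,\varepsilon(Z|U,T).
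\end{equation}

\subsection{Rotation}
Take independent systems $\Sigma^{(1)},\ldots,\Sigma^{(m)}$ and an orthogonal $m\times m$ matrix $O$. Put $X_i=\sum_lO_{il}X^{(l)}$, and rotate $F,N_1,N_2$ in the same way. Let $\bar U$ and $\bar T$ collect the $U^{(l)}$ and the $T^{(l)}$. Define $\Sigma_i$ by
\[
U_i=(\bar U,Z^{i-1}),\qquad T_i=(\bar T,Y_{i+1}^m).
\]
The rotated noises are again i.i.d., so each $\Sigma_i$ satisfies the independence and variance conditions of a system. By the chain rule and the telescoping in \eqref{eq:tele}, the rotation preserves the sum of the values of $r_0$ and the sum of the values of $\Gamma$.

With $\Omega=(\bar U,\bar T,X^m)$,
\[
\sum_l\delta(\Sigma^{(l)})=I(\Omega;F^m|N_1^m)=\sum_iI\big(\Omega,F^{i-1},(N_{1j})_{j\ne i};F_i\,\big|\,N_{1i}\big).
\]
In the $i$th term we may add $N_2^{i-1}$ to the first argument, since it is generated from $(F^{i-1},N_1^{i-1})$ using independent randomness. That argument then determines $(U_i,T_i,X_i)$, so the term is at least $\delta(\Sigma_i)$. Consequently,
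\begin{equation}\label{eq:sub}
\sum_l\Psi_\lambda(\Sigma^{(l)})\le\sum_i\Psi_\lambda(\Sigma_i).
\end{equation}

\subsection{Mixing with the Gaussian Maximizer}
Let $\Sigma^{(1)}=\Sigma$ be arbitrary, and let $\xi$ denote its pair $(X,F)$. Let the other systems be copies of $\Sigma^*$, and choose $O_{i1}=m^{-1/2}$ for all $i$. We claim that, uniformly in $i$,
\begin{equation}\label{eq:small}
\varepsilon(Z_i|V)=o(1/m)\qquad\text{for }V=U_i\text{ and for }V=(U_i,T_i).
\end{equation}
Given the claim, \eqref{eq:compare} and \eqref{eq:sub} imply $\Psi_\lambda(\Sigma)+(m-1)\Psi^*\le m\Psi^*+o(1)$. Letting $m\to\infty$ proves the first statement of the lemma.

To prove the claim, let $\Xi=Z^i$ in the first case and $\Xi=(Z^i,Y_{i+1}^m)$ in the second. Write
\[
\Xi=\phi+\mathsf H\xi+N^\circ .
\]
In the first case $\phi=0$. In the second, $\phi$ is the conditional mean of the contribution of the Gaussian copies, given $T^{(2)},\ldots,T^{(m)}$. The vector $N^\circ$ is Gaussian. It is independent of $(\bar U,\xi)$, and in the second case of $(\bar U,\bar T,\xi)$.

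The entries of $\mathsf H$ are $O(m^{-1/2})$. Since all copies but one have the same law, the covariance of $N^\circ$ is $\mathsf B=\mathsf B_0+\mathsf B_1$, where $\mathsf B_0$ is diagonal with entries in $[e_0,P+\sigma_2^2]$ and the entries of $\mathsf B_1$ are $O(1/m)$. The independent residuals $E_1,E_2$ give $\mathsf B\succeq e_0\mathsf I$, so $\mathsf B^{-1}\mathsf H$ has bounded norm. The identity
\[
\mathsf B^{-1}\mathsf H=\mathsf B_0^{-1}\big(\mathsf H-\mathsf B_1\mathsf B^{-1}\mathsf H\big)
\]
then shows that each row of $\mathsf B^{-1}\mathsf H$ has norm $O(m^{-1/2})$.

Let $s=1/(\mathsf B^{-1})_{ii}$, which lies in $[e_0,\mathsf B_{ii}]$. Multiplying the $i$th coordinate of $\mathsf B^{-1}\Xi$ by $s$ gives
\[
Z_i=f(V)+a^{\mathsf T}\xi+N',\qquad |a|=O(m^{-1/2}),
\]
for some function $f$. Here $N'=s(\mathsf B^{-1}N^\circ)_i$ is $\mc N(0,s)$ and independent of the other coordinates of $N^\circ$. It is therefore independent of $(V,\xi)$.

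In a Gaussian channel, the derivative of the mutual information with respect to the SNR is half the minimum mean-square error, and that error is nonincreasing in the SNR \cite{GSV}. Thus $I(\xi;Z_i|V)\ge\E\Var(a^{\mathsf T}\xi|V,Z_i)/(2s)$. Using $\ln(1+z)\le z$, we obtain
\[
\varepsilon(Z_i|V)\le\frac{|a|^2}{2s}\,\big\|\E[\xi|V,Z_i]-\E[\xi|V]\big\|_{L^2}^2 .
\]
Truncating $\xi$ at level $M$ and applying Pinsker's inequality, the norm is at most
\[
M\sqrt{2I(\xi;Z_i|V)}+\big\|\xi\,1_{\{|\xi|>M\}}\big\|_{L^2}.
\]
Finally, $I(\xi;Z_i|V)\le|a|^2\E|\xi|^2/(2s)=O(1/m)$. Letting $m\to\infty$ and then $M\to\infty$ proves \eqref{eq:small}.

\subsection{Choice of $\lambda$}
For fixed $\lambda$, the values of $\Gamma$ at Gaussian maximizers form an interval. To see this, rotate two maximizers through an angle in $[0,\pi/2]$. By \eqref{eq:sub}, both resulting Gaussian systems are maximizers. The value $\Gamma(\Sigma_1)$ is continuous in the angle, and it takes the two original values at the endpoints.

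By compactness and semicontinuity, a limit of maximizers $(D,\mathsf K)$ along $\lambda_k\to\lambda$ is a maximizer at $\lambda$. At $\lambda=0$, every maximizer has $D=0$ and $\delta=0$. Since $\Var E_1>0$, this forces $\mathsf K=\operatorname{diag}(0,\mathsf I)$, and hence $\Gamma<0$.

Let $\lambda^*$ be the supremum of the $\lambda\in[0,1]$ at which some Gaussian maximizer has $\Gamma\le0$. Such a maximizer also exists at $\lambda^*$. If $\lambda^*=1$, we are done. If $\lambda^*<1$, a limit from the right gives a maximizer at $\lambda^*$ with $\Gamma\ge0$. Then $\lambda^*>0$, and the interval property gives a maximizer with $\Gamma=0$. \hfill$\blacksquare$

\section{Feedback That Determines a Forward Noise}\label{app:deg}
Suppose that $\Var E_1$ or $\Var E_2$ is zero. Add independent $\mc N(0,\eta)$ noises to both outputs, leaving the feedback unchanged. A fixed code satisfies \eqref{eq:final} on this channel, with the corresponding region $\mc R_\eta$. Mutual information is lower semicontinuous as $\eta\to0$. So it suffices to show that every limit of points of $\mc R_\eta$ lies in $\mc R$.

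Take parameters $(\theta,u,G)$ that approximate such points, and pass to a subsequence along which $\theta$ and $u$ converge. If $u\to0$, or if $\ell_G(u)\ge\Delta$ infinitely often, the limit lies in the superposition coding region.

Otherwise $c$ and $\Var(G|N_1)$ stay bounded, and hence so does $\Var G$. Admissibility does not depend on $\eta$. Along a further subsequence, $G$ therefore converges to an admissible function, and $\ell_G(u)$ converges to a number $\ell_0$. The limits satisfy
\[
u\Var(G|N_1)=\ell_0(\sigma_1^2\sigma_2^2-uc^2),\qquad \sigma_1^2\sigma_2^2-uc^2\ge0 .
\]
Hence $\ell_G(u')\le\ell_0$ for all $u'<u$. Since $\mc R$ is closed, it contains the limit point.

\end{document}
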